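# Binary matrix completion within a factor 1+γ of the best rank-r fit, in polynomial time for fixed r, γ and sampling ratio

Claude

*Autonomous unpublished manuscript*

**Summary.** From $n$ uniformly sampled entries of an arbitrary $d_1\times d_2$ sign matrix, we compute a rank-$r$ predictor whose error is at most $1+\gamma$ times the best rank-$r$ error, plus $O_{r,\gamma}\big(\frac dn\log\frac{en}d\big)$, where $d=d_1+d_2\le n$. No entry bound, margin or noise model is assumed. The running time is polynomial in $d$ when $r$, $\gamma$ and $n/d$ are fixed. It is exponential in a power of $n/d$, and the constant in the error is exponential in a power of $r$ and in $1/\gamma$.

**Assumption 1** (Dictionary). The sets $U,V\subset\mathbb Q^r$ are finite and nonempty, and $|\langle u,v\rangle|\ge1$ for all $u\in U$, $v\in V$.

**Proposition 1** (A robust mean with an equal-mass splitting). Let $q=2^{14}r^2(70r)^{2r}$ and $\rho=2^{-13}r^{-2}$. Under Assumption 1, every distribution $\mu$ on $U$ or on $V$ can be assigned a vector $x(\mu)\in\mathbb R^r$ and distributions $\mu^1,\dots,\mu^q$ with $\mu=q^{-1}\sum_c\mu^c$, so that the following holds.

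If $\mu$ is on $U$, $\nu$ is on $V$, $y\in\{-1,1\}$ and $y\langle x(\mu),x(\nu)\rangle\le0$, then at least $\rho q^2$ pairs $(c,c')$ satisfy
$$y\langle u,v\rangle<0\quad\text{for all }u\in\operatorname{supp}\mu^c,\ v\in\operatorname{supp}\nu^{c'}.$$
For rational $\mu$, the construction takes time polynomial in $q$ and the input size.

*Proof.* Let the integer $R$ bound the norms in $U\cup V$, and put $\xi=1/(4rR)$. For weights $\omega(u)\in(0,1]$, define
$$M=\mathbb E_\mu[\omega(u)^2uu^T],\qquad S=M+\xi^2I,\qquad \phi(u)=\omega(u)S^{-1/2}u .$$
Start with all weights equal to $2^{-k}\le\xi/R$, so that $|\phi|\le1$. While some $u$ has $\omega(u)<1$ and $|\phi(u)|^2\le2r$, double its weight. The matrix $S$ only increases, so $|\phi|^2\le8r$ throughout. Each weight is doubled at most $k$ times. At termination,
$$2r\,\mu(\omega<1)\le\mathbb E_\mu|\phi|^2=\operatorname{tr}(S^{-1}M)\le r,$$
so $\mu(\omega=1)\ge1/2$. Set $x(\mu)=\mathbb E_\mu[\omega(u)u]$.

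Let $h=1/(400r^{3/2})$. A greedy $h/2$-net groups the points $\phi(u)$ into clusters of diameter at most $h$. Only squared distances are needed, and these are rational. By volume comparison, there are at most $(1+4\sqrt{8r}/h)^r\le(70r)^{2r}=\rho q/2$ clusters.

List the mass of $\mu$ cluster by cluster and cut it into $q$ consecutive equal parts, dividing atoms where necessary. The normalized parts are $\mu^1,\dots,\mu^q$. At most $\rho q/2$ of them meet more than one cluster.

Use primes for the same objects built from $\nu$. For independent $u\sim\mu$ and $v\sim\nu$, let
$$X=\omega(u)\omega'(v)\langle u,v\rangle=\phi(u)^TA\phi'(v),\qquad A=S^{1/2}S'^{1/2},\qquad\sigma=\|A\|_F .$$
Assumption 1 gives $\mathbb EX^2=\operatorname{tr}(MM')\ge1/4$. Hence
$$\mathbb EX^2\le\sigma^2=\operatorname{tr}(SS')\le\mathbb EX^2+2\xi^2R^2+r\xi^4\le2\,\mathbb EX^2 .$$
Since $|X|\le8r\sigma$, we obtain $\mathbb E|X|\ge\sigma/(16r)$.

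The hypothesis says that $\mathbb E[yX]\le0$, so $\mathbb E(yX)_-\ge\sigma/(32r)$. For the event $E=\{yX\le-\sigma/(64r)\}$, Cauchy–Schwarz gives
$$\frac{\sigma}{32r}\le\frac{\sigma}{64r}+\sigma\sqrt{\mathbb P(E)},$$
and therefore $\mathbb P(E)\ge2\rho$. Thus at least $2\rho q^2$ pairs of parts meet $E$. In at least $\rho q^2$ of these pairs, each part lies in a single cluster. On such a pair, $X$ varies by at most $2h\sqrt{8r}\,\sigma<\sigma/(64r)$, so $yX<0$ throughout. $\square$

## 1 Problem

Let $\boldsymbol Y=[\![y_{ij}]\!]\in\{-1,1\}^{d_1\times d_2}$. We draw positions $\Omega=((i_k,j_k))_{k\le n}$ independently and uniformly, and observe $y_k=y_{i_kj_k}$. The matrix $\boldsymbol Y$ may be fixed, or random and independent of $\Omega$. In particular, its entries may be independent Bernoulli variables with arbitrary parameters.

We predict $\boldsymbol Y$ by the signs of a matrix of rank at most $r$. The fraction of wrongly predicted entries is denoted MCE (Definition 1). Can an algorithm that is polynomial in the dimension nearly match the best such predictor, at a fast rate, however large its entries are?

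Throughout, $n\ge d$ and $\delta\in(0,1/3)$, and
$$d=d_1+d_2,\qquad m=\lceil n/d\rceil,\qquad D=d+\lceil\log(1/\delta)\rceil .$$
The letter $C$ denotes universal constants, and subscripts indicate dependence on parameters.

## 2 Earlier solution

Wang [2020, Theorem 5.1] considers the class $\mathcal P(r,\alpha)$ of matrices with rank at most $r$ and entries bounded by $\alpha$. The stated bound, uniform over that class, is
$$\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\Theta)\le\frac{L_S}{n}\sum_{k\le n}S(y_k\theta_{i_kj_k})+C\alpha\sqrt{\frac{rd}{n}}+C\sqrt{\frac{\log(3/\delta)}{n}}.\tag{1}$$
Here $S$ is the hinge or logistic loss, and $L_S\ge1$ is its Lipschitz constant.

First, one can remove $\alpha$ if computation is ignored. Srebro, Alon and Jaakkola [2004] do so by counting sign patterns. Standard VC inequalities then give the exact minimizer of the training error a fast rate (Lemma 1 below). Lee, Li, Zhang and Wang [2021] develop fast rates for sign-representable matrices. These guarantees concern global minimizers of nonconvex criteria.

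Second, convex relaxations run in polynomial time, but their bounds depend on a norm of the predictor [Srebro and Shraibman, 2005; Davenport et al., 2014; Cai and Zhou, 2013]. This norm can be large. Some sign patterns of rank three require max-norm $d^{\Omega(1)}$ to reach zero hinge loss [Hatami, Hosseini and Lovett, 2022]. The fast hinge-loss rates of Alquier, Cottet and Lecué [2019] need a noise condition and a Bayes sign matrix that is itself close to low rank.

Third, multiplicative approximation schemes exist for related problems on fully observed matrices:

- rank-one sign fitting [Karpinski and Schudy, 2009];
- $\ell_0$ low-rank approximation [Cohen-Addad et al., 2024];
- $\ell_p$ low-rank approximation for even $p$ [Anderson, Bakshi and Hopkins, 2026].

On sparse expanders, Barak, Raghavendra and Steurer [2011] give additive guarantees for finite-alphabet constraints, under an expansion requirement that grows with the alphabet. Daniely [2015] obtains a factor $1+\gamma$ for one halfspace on the uniform sphere, where the features are observed. I know of no earlier algorithm with the guarantee of Theorem 4.1.

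## 3 New proposal

We keep a distribution over latent vectors for each row and each column, and split it recursively by Proposition 1. A semidefinite program then corrects the distributions. Fix a rational $\gamma\in(0,1]$, and set
$$\eta=\gamma/8,\quad L=\lceil1/(\rho\eta)\rceil,\quad Q=q^L,\quad\kappa=1/(600m^3),\quad\beta=\kappa/64 .$$
For $d_1\times d_2$ matrices, write $\langle\Gamma,\Gamma'\rangle=(d_1d_2)^{-1}\sum_{ij}\Gamma_{ij}\Gamma'_{ij}$, with associated norm $\|\cdot\|$. The max-norm $\|\Gamma\|_{\max}$ is the minimum of $\max_{i,j}|s_i||t_j|$ over all factorizations $\Gamma_{ij}=\langle s_i,t_j\rangle$.

1. **Dictionaries.** Compute the list of pairs $(U,V)$ in Lemma 2. For each pair, put $T=\lceil\beta^{-2}\log(e|U||V|)\rceil$ and perform $\lceil(32Q^2/\kappa)^T\log(1/\delta)\rceil$ independent runs.

2. **Initial state.** A run starts with $\mu_i$ uniform on $U$ for every row, and $\nu_j$ uniform on $V$ for every column. It repeats steps 3–6 for $T$ rounds.

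3. **Splitting.** Apply Proposition 1 recursively to depth $L$. This gives distributions $\mu_i^a,\nu_j^b$ indexed by words $a,b\in[q]^\ell$, for $0\le\ell\le L$. For words of equal length, define
$$H_{ab}=\{k\in[n]:\ y_k\langle u,v\rangle<0\text{ for all }u\in\operatorname{supp}\mu_{i_k}^a,\ v\in\operatorname{supp}\nu_{j_k}^b\}.$$

4. **Candidates.** For all $\ell<L$ and $a,b\in[q]^\ell$, record the matrix $\Theta^{ab}=[\![\langle x(\mu_i^a),x(\nu_j^b)\rangle]\!]$. Its rank is at most $r$.

5. **Search direction.** Draw $a,b\in[q]^L$ uniformly. Let $\tau_{ab}=2C_0\lceil\sqrt{D|H_{ab}|}\rceil$, where $C_0$ is the integer in Lemma 3. Consider the program
$$\text{minimize }\|\Gamma\|^2\quad\text{subject to}\quad\|\Gamma\|_{\max}\le2,\quad\sum_{k\in H_{ab}}\Gamma_{i_kj_k}\ge\tau_{ab}.\tag{2}$$
Compute a matrix $\widetilde\Gamma$ within $\|\cdot\|$-distance $\kappa/2$ of the minimizer, with entries in $[-2,2]$ on a fixed dyadic grid. End the run if the solver fails within its polynomial time budget.

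6. **Update.** With probability $1/2$, draw a uniform column $j$ and, for every $i$, set
$$\mu_i\leftarrow\mu_i+\beta\widetilde\Gamma_{ij}(\mu_i-\mu_i^a)/Q .$$
Otherwise, draw a uniform row $i$ and, for every $j$, set $\nu_j\leftarrow\nu_j+\beta\widetilde\Gamma_{ij}(\nu_j-\nu_j^b)/Q$.

7. **Output.** Let $\hat\Theta$ be the recorded candidate with the fewest training errors, and predict by $\operatorname{sign}\hat\Theta$.

Several ingredients are borrowed.

- The normalization in Proposition 1 combines the idea of Forster [2002] with the reweighting of Cohen et al. [2015].
- Large homogeneous rectangles in low-rank sign patterns go back to Alon et al. [2005].
- The passage from local to global correlation follows Barak, Raghavendra and Steurer [2011].
- The update is a multiplicative-weights step, in the spirit of Trevisan, Tulsiani and Vadhan [2009].
- Lemma 2 is related to the alphabet reduction of Cohen-Addad et al. [2024].
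- Lemma 3 uses the sparsification argument of Schapire et al. [1998].

The main new step is the rounding. Proposition 1 charges the errors made at one depth to violations that become certain at the next depth. These charges telescope, which gives the factor $1+\gamma$.

## 4 Theory

**Definition 1** (Misclassification errors). For a real matrix $\Theta=[\![\theta_{ij}]\!]$, let
$$\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\Theta)=\frac1{d_1d_2}\sum_{i,j}\mathbb 1\{y_{ij}\theta_{ij}\le0\},\qquad \operatorname{MCE}_\Omega(\boldsymbol Y,\operatorname{sign}\Theta)=\frac1n\sum_{k\le n}\mathbb 1\{y_k\theta_{i_kj_k}\le0\}.$$
A zero entry counts as an error.

**Theorem 4.1** (Fast rate with leading constant $1+\gamma$). *Let $r\ge1$ and let $\gamma\in(0,1]$ be rational. Let $\boldsymbol Y$ be any sign matrix, observed at $n\ge d$ i.i.d. uniform positions. The estimator $\hat\Theta$ has rank at most $r$ and is computed in time*
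$$\exp(C_{r,\gamma}m^7)\cdot\operatorname{poly}(d,\log(1/\delta)),$$
*where the polynomial has universal degree. With probability at least $1-3\delta$ over $\Omega$ and the algorithm, every $\Theta$ of rank at most $r$ satisfies*
$$\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\hat\Theta)\le(1+\gamma)\min\{\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\Theta),\ \operatorname{MCE}_\Omega(\boldsymbol Y,\operatorname{sign}\Theta)\}+\mathcal E_{r,\gamma},$$
*where*
$$\mathcal E_{r,\gamma}=\underbrace{C\,\frac{rd\log(em)+\log(1/\delta)}{\gamma n}}_{\text{statistical error}}+\underbrace{K_{r,\gamma}\,\frac{d+\log(1/\delta)}{n}}_{\text{optimization error}},\qquad K_{r,\gamma}\le\exp\Big(\frac{Cr^3\log(2r)}{\gamma}\Big).$$

**Corollary 1** (Surrogate losses without an entry bound). *Let $S(t)=(1-t)_+$ or $S(t)=\log_2(1+e^{-t})$. In the setting of Theorem 4.1, run the algorithm with rank $r+1$. With probability at least $1-3\delta$, every $\Theta$ of rank at most $r$ satisfies*
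$$\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\hat\Theta)\le\frac{1+\gamma}{2}\cdot\frac1n\sum_{k\le n}S(y_k\theta_{i_kj_k})+\mathcal E_{r+1,\gamma}.$$

**Proposition 2** (Limits on rate and time).

(a) *Suppose $r\ge2$, $d_1\ge d_2$ and $rd_1\le n\le d_1d_2$. Every estimator has expected MCE at least $rd/(64n)$ on some sign matrix $\boldsymbol Y$ of rank at most $r$.*

(b) *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\operatorname{poly}(n,d)$ outputs rational rank-three factors with the guarantee of Theorem 4.1 for $r=3$, $\gamma=1$ and $\delta=1/12$.*

**Remark 1** (Comparison with (1)). Take $\gamma=1$ and fix $r$. Corollary 1 has leading constant one and no $\alpha$, and its remainder is of order $(d/n)\log(en/d)$ rather than $\alpha\sqrt{d/n}$. Theorem 4.1 also replaces the surrogate loss by the misclassification loss itself. Bound (1) applies to each matrix in its class, whereas ours say that one computable estimator competes with all rank-$r$ matrices. The uniform statement without $\alpha$ is Lemma 1, which I do not claim as new.

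**Remark 2** (Sample size). For fixed $r,\gamma,\delta$ and $\varepsilon\le1/2$, error $(1+\gamma)\mathrm{OPT}+\varepsilon$ is reached from $O(d\,\varepsilon^{-1}\log(1/\varepsilon))$ entries. Here OPT is the least MCE at rank $r$. For $r\ge2$, this is optimal up to the logarithm, by Proposition 2(a). The coefficient of the logarithmic term is $Cr/\gamma$, the same order that Lemma 1 gives for exact minimization of the training error.

**Remark 3** (Restrictions). For fixed $r$ and $\gamma$, the time is polynomial when $n\le d(\log d)^{1/7}$ and quasi-polynomial when $n\le d\operatorname{polylog}d$. By Proposition 2(b), rank-constrained estimators cannot have polynomial dependence on $n/d$ in general, unless $\mathrm{NP}=\mathrm{RP}$.

The constant $K_{r,\gamma}$ is large, so (1) can be numerically smaller when $n/d$ and $\alpha$ are moderate. The theorem does not cover $\gamma=0$, and at fixed $\gamma$ it does not give Bayes consistency under noise. The algorithm is not intended for practical use.

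## 5 Proofs

Condition on $\boldsymbol Y$. Let $P$ be the uniform distribution on positions and $P_n$ the empirical distribution of $\Omega$. Put $\Delta=(rd\log(em)+\log(1/\delta))/n$.

**Lemma 1** (Classical relative deviations). *With probability at least $1-\delta$, the inequalities*
$$P(A)\le(1+\lambda)P_n(A)+C\Delta/\lambda,\qquad P_n(A)\le(1+\lambda)P(A)+C\Delta/\lambda$$
*hold for all $\lambda\in(0,1]$ and all sets $A=\{y_{ij}\theta_{ij}\le0\}$ or $A=\{\operatorname{sign}\theta_{ij}\ne\operatorname{sign}\theta'_{ij}\}$, where $\Theta,\Theta'$ have rank at most $r$.*

*Proof.* A family of $N\ge k$ quadratic polynomials in $k$ variables has at most $(CN/k)^k$ sign vectors in $\{-1,0,1\}^N$ [Pollack and Roy, 1993]. For $N<k$ there are at most $3^k$. Taking $k=rd$, our sets have at most $G=(Cm)^{2rd}$ traces on $2n$ positions.

Let $\Delta'=(\log G+\log(8/\delta))/n\le C\Delta$. The relative VC inequalities [Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1] give, uniformly and with probability at least $1-\delta$,
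$$P(A)-P_n(A)\le2\sqrt{P(A)\Delta'},\qquad P_n(A)-P(A)\le2\sqrt{P_n(A)\Delta'} .$$
Apply $2\sqrt{z\Delta'}\le\lambda z/2+2\Delta'/\lambda$ and rearrange. $\square$

**Lemma 2** (Dictionaries). *In time $\exp(C_rm^2)$, one can list pairs $(U,V)$ that satisfy Assumption 1 and $|U|,|V|\le(em)^{C_r}$, with the following property. For every $\Theta$ of rank at most $r$ with no zero entry, some listed pair contains vectors $u_i\in U$ and $v_j\in V$ such that*
$$P\{\operatorname{sign}\langle u_i,v_j\rangle\ne\operatorname{sign}\theta_{ij}\}\le1/m .$$

*Proof.* For a finite list $B\subset\mathbb R^r$, let $B^+$ be $B$ together with the standard basis. Let $\mathcal D(B)$ consist of the unique solutions of all nonsingular systems of $r$ equations $\langle z,w\rangle=\pm1$ with $w\in B^+$.

If $z_0$ is orthogonal to no member of $B^+$, then some $z\in\mathcal D(B)$ has the same signs as $z_0$ against $B$. Indeed, the polyhedron
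$$\{z:\ \operatorname{sign}(\langle z_0,w\rangle)\,\langle z,w\rangle\ge1\text{ for all }w\in B^+\}$$
is nonempty and contains no line, so it has a vertex.

Write $\theta_{ij}=\langle s_i,w_j\rangle$ with $s_i,w_j\in\mathbb R^r$. Perturb these vectors, preserving all signs, so that their coordinates are algebraically independent over $\mathbb Q$.

The sets $\{j:\operatorname{sign}\langle z,w_j\rangle\ne\operatorname{sign}\langle z',w_j\rangle\}$ have VC dimension $O(r)$. By the $\varepsilon$-net theorem [Haussler and Welzl, 1987], some list $J$ of $t=\lceil Crm\log(em)\rceil$ columns meets every such set of size greater than $d_2/m$. Let $B=(w_j)_{j\in J}$.

Choose $u_i\in\mathcal D(B)$ with the same signs as $s_i$ against $B$. Then $u_i$ reproduces row $i$ outside at most $d_2/m$ columns. Also $\langle u_i,w_j\rangle\ne0$ for every $j$. For $j\in J$ this holds by construction, and for $j\notin J$ it follows from algebraic independence. Applying the vertex argument to $w_j$ and the list $(u_i)_i$ gives $v_j\in\mathcal D(\mathcal D(B))$ with
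$$\operatorname{sign}\langle u_i,v_j\rangle=\operatorname{sign}\langle u_i,w_j\rangle\quad\text{for all }i.$$

It remains to enumerate the pairs $(\mathcal D(B),\mathcal D(\mathcal D(B)))$ up to the signs of their inner products. Their members are indexed by $t^{O(r^2)}$ choices of equations. By Cramer's rule, each member is a rational function of degree $O(r^2)$ in the $rt$ coordinates of $B$. Which members exist, and the signs of all inner products, are therefore determined by the signs of $t^{O(r^2)}$ integer polynomials. These have degree $O(r^2)$ and coefficients of bit length $O_r(1)$.

Given $s$ integer polynomials of degree at most $g$ in $k$ variables, one can compute a real algebraic point in every realizable sign condition in time $(sg)^{O(k)}$, times a polynomial in the coefficient length [Basu, Pollack and Roy, 2006, Chapter 13]. Here this takes time $\exp(C_rt\log t)\le\exp(C'_rm^2)$. The degrees and bit lengths of the resulting algebraic numbers obey a bound of the same form.

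By root separation, rational approximations with that many bits preserve all nonzero inner-product signs. A further small rational perturbation removes zero inner products. Rescaling then gives Assumption 1. $\square$

**Lemma 3** (Small matrices cannot concentrate on the sample). *There is a universal integer $C_0$ such that, with probability at least $1-\delta$,*
$$\sum_{k\in H}|\Gamma_{i_kj_k}|\le C_0\sqrt{D|H|}$$
*for all $H\subset[n]$ and all $\Gamma$ with $\|\Gamma\|_{\max}\le2$ and $\|\Gamma\|^2\le\kappa$.*

*Proof.* Let $N_\tau=\#\{k:|\Gamma_{i_kj_k}|\ge\tau\}$ and $\pi=(em)^{-2}$. Fix $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge m^{-1/2}$.

By Grothendieck's inequality, whose constant is below two, $\Gamma=4\,\mathbb E[zz'^T]$ for some random sign vectors $z,z'$. Let $\Gamma'$ be the average of $s=\lceil288\tau^{-2}\log(16/\pi)\rceil$ independent copies of $4zz'^T$. Hoeffding's inequality gives $\mathbb P(|\Gamma'_{ij}-\Gamma_{ij}|>\tau/3)\le\pi/8$ for every entry.

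Put $A=\{|\Gamma'_{ij}|\ge2\tau/3\}$. Then
$$\mathbb E\,P(A)\le\pi/8+9\kappa/\tau^2\le\pi/4 .$$
The expected number of the $N_\tau$ large sampled entries lying outside $A$ is at most $N_\tau/8$. By Markov's inequality, some realization has $P(A)\le\pi$ and contains at least $N_\tau/2$ samples.

The possible sets $A$ form a fixed family of size at most $2^{sd}$. A fixed set with $P(A)\le\pi$ contains at least $w\ge d$ samples with probability at most
$$(en\pi/w)^w\le(em)^{-w}.$$
Take $w=\lceil CD/\tau^2\rceil$ with $C$ large. Since $s=O(\tau^{-2}\log(em))$, the union bound gives failure probability at most $e^{-2D/\tau^2}$. The sum over dyadic $\tau$ is at most $\delta$.

For $\tau<m^{-1/2}$ we have $N_\tau\le n\le d/\tau^2$, and all entries of $\Gamma$ are bounded by two. Hence, outside the failure event, $N_\tau\le CD/\tau^2$ for every $\tau>0$ and every admissible $\Gamma$. Finally,
$$\sum_{k\in H}|\Gamma_{i_kj_k}|\le\int_0^\infty\min\{|H|,CD/\tau^2\}\,d\tau=2\sqrt{CD|H|}.\qquad\square$$

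*Proof of Theorem 4.1.* Fix a sample for which Lemmas 1 and 3 hold. Write $N(\Theta)$ for the number of training errors of $\Theta$.

Let $\Theta^*$ minimize $N$ among matrices of rank at most $r$. A small perturbation of its factors removes zero entries without increasing $N$. Lemma 2 supplies a listed pair $(U,V)$ and a matrix $\Theta^\circ=[\![\langle u_i,v_j\rangle]\!]$ whose signs differ from those of $\Theta^*$ on a fraction at most $1/m\le\Delta$ of the positions. By Lemma 1,
$$N(\Theta^\circ)\le N(\Theta^*)+Cn\Delta.\tag{3}$$
We study the runs that use this pair.

*Step 1: rounding.* For any state, define
$$W_\ell=q^{-2\ell}\sum_{a,b\in[q]^\ell}|H_{ab}| .$$
Fix $\ell<L$ and $a,b\in[q]^\ell$. An index in $H_{ab}$ belongs to all $q^2$ child sets $H_{ac,bc'}$, because supports shrink under splitting. In particular, $W_\ell$ is nondecreasing.

By Proposition 1, any other index misclassified by $\Theta^{ab}$ belongs to at least $\rho q^2$ child sets. Therefore
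$$q^{-2}\sum_{c,c'}|H_{ac,bc'}|\ge|H_{ab}|+\rho\big(N(\Theta^{ab})-|H_{ab}|\big).$$
Average first over $a,b$ and then over $\ell$. The increments telescope, and we obtain
$$N(\hat\Theta)\le\frac1L\sum_{\ell=0}^{L-1}\Big(W_\ell+\frac{W_{\ell+1}-W_\ell}{\rho}\Big)\le\Big(1+\frac1{\rho L}\Big)W_L\le(1+\eta)W_L.\tag{4}$$
This holds for every state whose candidates are recorded.

*Step 2: settled states.* Since $\mu_i=Q^{-1}\sum_{a\in[q]^L}\mu_i^a$, we have $0\le\mu_i^a(u)/(Q\mu_i(u))\le1$. The update in step 6 thus preserves total mass and multiplies each probability by a factor in $[1-2\beta,1+2\beta]$. The same holds for columns, so all probabilities stay positive.

For $a,b\in[q]^L$, define
$$f_i^a=\frac{\mu_i^a(u_i)}{Q\mu_i(u_i)},\qquad g_j^b=\frac{\nu_j^b(v_j)}{Q\nu_j(v_j)},\qquad\Gamma^{ab}_{ij}=Q^{-2}-f_i^ag_j^b .$$
The numbers $f_i^a,g_j^b$ lie in $[0,1]$, and $\sum_af_i^a=\sum_bg_j^b=1$. Call a state *settled* if
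$$\sum_{k\in H_{ab}}\Gamma^{ab}_{i_kj_k}\le2\tau_{ab}\quad\text{for all }a,b\in[q]^L.\tag{5}$$
This condition is used only in the analysis.

If $k\in H_{ab}$ and $f_{i_k}^ag_{j_k}^b>0$, then $\Theta^\circ$ misclassifies observation $k$. Consequently,
$$\sum_{a,b}\sum_{k\in H_{ab}}f_{i_k}^ag_{j_k}^b\le N(\Theta^\circ).$$
Sum (5) over the $Q^2$ pairs, and use $\tau_{ab}\le4C_0\sqrt{D|H_{ab}|}$ and Cauchy–Schwarz. A settled state then satisfies
$$W_L\le N(\Theta^\circ)+8C_0Q^2\sqrt{DW_L}.$$
By the arithmetic–geometric mean inequality,
$$W_L\le(1+\eta)N(\Theta^\circ)+CQ^4D/\eta.\tag{6}$$

*Step 3: progress from an unsettled state.* Consider the potential
$$\Phi=\frac1{d_1}\sum_i\log\mu_i(u_i)+\frac1{d_2}\sum_j\log\nu_j(v_j).$$
It starts at $-\log(|U||V|)$ and is never positive.

Suppose the state is unsettled. With probability at least $Q^{-2}$, step 5 draws a pair $(a,b)$ that violates (5). The set $H_{ab}$ is then nonempty. Since $\|\Gamma^{ab}\|_{\max}\le1+Q^{-2}\le5/4$, the matrix $\Gamma^{ab}$ satisfies both constraints of (2) with constant slack. Thus (2) is a bounded semidefinite program that is strictly feasible with inverse-polynomial radius. The ellipsoid method solves it to any inverse-polynomial accuracy in polynomial time, and strong convexity gives the distance required in step 5.

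Let $\Gamma^*$ be the minimizer. Lemma 3 and the linear constraint force $\|\Gamma^*\|^2>\kappa$. As $\Gamma^*$ is the projection of zero onto a convex set containing $\Gamma^{ab}$,
$$\langle\Gamma^*,\Gamma^{ab}\rangle\ge\|\Gamma^*\|^2>\kappa .$$
Since $\|\Gamma^{ab}\|\le1$, it follows that $\langle\widetilde\Gamma,\Gamma^{ab}\rangle\ge\kappa/2$.

Now decompose
$$\Gamma^{ab}_{ij}=(Q^{-1}-f_i^a)\,g_j^b+Q^{-1}(Q^{-1}-g_j^b).$$
One of the two terms has inner product at least $\kappa/4$ with $\widetilde\Gamma$. Suppose it is the first, and set
$$z_j=\frac1{d_1}\sum_i\widetilde\Gamma_{ij}(Q^{-1}-f_i^a)\in[-2,2].$$
Because $g_j^b\in[0,1]$, the average of $(z_j)_+$ is at least $\kappa/4$. Hence $z_j\ge\kappa/8$ for at least a fraction $\kappa/16$ of the columns.

If step 6 draws such a column, it multiplies $\mu_i(u_i)$ by $1+\beta\widetilde\Gamma_{ij}(Q^{-1}-f_i^a)$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the potential increases by at least
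$$\beta z_j-4\beta^2\ge4\beta^2 .$$
If the second term is the large one, exchange rows and columns and use $Q^{-1}\in[0,1]$ in place of $g_j^b$.

Thus, from any unsettled state, a round increases $\Phi$ by at least $4\beta^2$ with probability at least $\kappa/(32Q^2)$. It cannot do so $T$ times in succession. A run therefore records the candidates of a settled state with probability at least $(\kappa/(32Q^2))^T$. With probability at least $1-\delta$, one of the independent runs does so.

*Step 4: the error bound.* On this event, (3), (4) and (6) give, for every $\Theta$ of rank at most $r$,
$$\operatorname{MCE}_\Omega(\boldsymbol Y,\operatorname{sign}\hat\Theta)\le(1+\eta)^2\operatorname{MCE}_\Omega(\boldsymbol Y,\operatorname{sign}\Theta)+C\Delta+\frac{CQ^4D}{\eta n}.$$
Apply Lemma 1 with $\lambda=\eta$ to $\hat\Theta$, and also to $\Theta$ for the comparison with its full error. The leading factor is at most $(1+\eta)^4\le1+\gamma$. We may take $K_{r,\gamma}=CQ^4/\gamma$, and $\log Q=L\log q\le Cr^3\log(2r)/\gamma$. The three failure probabilities sum to at most $3\delta$.

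*Step 5: the running time.* We have $T\le C_rm^6\log(em)$. The number of runs is therefore at most $\exp(C_{r,\gamma}m^7)\log(e/\delta)$, including the enumeration of dictionaries.

Splitting preserves a common denominator of the probabilities, and an update multiplies that denominator by a fixed integer. Their bit lengths thus grow only linearly in the number of rounds. Dictionary vectors have at most $\exp(C_rm^2)$ bits. Each round takes time polynomial in these lengths and in $n,d,D,Q,|U|,|V|$. Since $n\le md$, the stated bound follows. $\square$

*Proof of Corollary 1.* Let $b$ be a symmetric random variable with $\mathbb P(b\ge t)=S(t)/2$ for $t\ge0$. Such a variable exists and has no atoms, because $S$ decreases continuously from one to zero on $[0,\infty)$.

For $t<0$, convexity and $S(0)=1$ give
$$\mathbb P(b\ge t)=1-S(-t)/2\le S(t)/2 .$$
Hence $\mathbb P(y(\theta-b)\le0)\le S(y\theta)/2$ for all $y$ and $\theta$. For each $\Theta$, some value of $b$ therefore makes the training error of $[\![\theta_{ij}-b]\!]$ at most half the empirical surrogate loss of $\Theta$. This matrix has rank at most $r+1$, so Theorem 4.1 applies. $\square$

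*Proof of Proposition 2.* (a) Take $r-1$ disjoint groups of $w=\lfloor d_1d_2/n\rfloor$ columns. Give each row an independent uniform sign on each group, and set all remaining entries to one. The resulting matrix has rank at most $r$.

A given row–group block is unobserved with probability at least $(1-1/n)^n\ge1/4$. In that case, any estimator errs on at least half of the block in expectation. The expected MCE is at least
$$\frac{(r-1)w}{8d_2}\ge\frac{(r-1)d_1}{16n}\ge\frac{rd}{64n}.$$
Some realization of the matrix attains this average.

(b) Deciding whether a $k\times k$ sign matrix $\boldsymbol Z$ is the sign pattern of a matrix of rank at most three is NP-hard [Bhangale and Kopparty, 2015]. Form $\boldsymbol Y$ by repeating every row and column of $\boldsymbol Z$ exactly $k^4$ times. Run the supposed algorithm with $n=k^9$.

On a positive instance, its MCE is $O(k^{-4}\log k)$ with probability at least $3/4$. Choose one copy of each row and column uniformly at random. The selected $k\times k$ submatrix of the output has $O(k^{-2}\log k)$ wrong signs in expectation. For large $k$, it is therefore a rank-three representation of $\boldsymbol Z$ with overall probability at least $1/2$. Such a representation can be checked in polynomial time, and none exists on a negative instance. This places an NP-hard problem in RP. $\square$
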